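\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\dd}{\mathrm d}
\newcommand{\X}{\mathbb X}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Pois}{\mathsf{Pois}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries Sharp Poisson approximation for small blocks\\in the Chinese restaurant process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\subsection*{Abstract}
Galganov and Ilienko proved that, for fixed $N$, the first $N+1$ elements of the blocks of the Chinese restaurant process form, after scaling, an asymptotically Poisson point measure. For a fixed parameter $\theta>0$, we compare the process with this limit in total variation. We observe all blocks having at most $N$ elements at time $n$, including those born later, and round their elements up to multiples of a divisor $h$ of $n$. The distance is of exact order $\min\{1,N^2/n,N/\sqrt{nh}\}$, uniformly in $n$, $N$ and $h$, and we find its precise asymptotics when $N\to\infty$ and $n/h\to\infty$. For $h=1$, no other Poisson measure gives a better order, and a series test identifies the non-decreasing sequences $N=N_n$ for which an eventually exact coupling exists.

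\section{Introduction}

The Chinese restaurant process (CRP) with parameter $\theta>0$ builds random partitions $\Pc_n$ of the sets $[n]=\{1,\ldots,n\}$ one element at a time. It starts from $\Pc_1=\{\{1\}\}$. Given $\Pc_n$, the element $n+1$ is added to a given block of size $k$ with probability $\frac k{\theta+n}$, and forms a block of its own with probability $\frac\theta{\theta+n}$. The outcome is an exchangeable partition of $\N$ into infinite blocks, whose restrictions obey the Ewens sampling formula; see \cite[Chapter 3]{P06}.

At a single time, the numbers $C_k(\Pc_n)$ of blocks of size $k$ are well understood. Arratia, Barbour and Tavar\'e \cite{ABT92} proved that
\begin{equation}\label{eq:ABT}
\tv\Bigl(\bigl(C_k(\Pc_n),k\in[N]\bigr),\ \bigotimes_{k=1}^N\Pois(\theta/k)\Bigr)\le C\,\frac Nn,\qquad n,N\in\N,
\end{equation}
where $\tv$ is the total variation distance and $C$ depends only on $\theta$. They also showed that this distance tends to zero exactly when $N=o(n)$. Its leading term for $\theta\ne1$ and $N=o(n/\log n)$ was found in \cite{AST95}.

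For the evolution in time, the available results concern weak convergence. Gnedin and Stark \cite{GS23} embedded the CRP in a birth process with immigration (see also \cite{T87}) and obtained a functional limit theorem for small block counts. Related Poisson limits for occupancy schemes appear in \cite{GIR08,DGM24}. Garza and Wang \cite{GW26} have recently studied the formation and disappearance of blocks of a growing size in the two-parameter CRP with $\alpha\in(0,1)$, a range which excludes the present model.

The closest work is that of Galganov and Ilienko \cite{GI25}, who passed from counting blocks to recording the elements they contain; a static counterpart is given in \cite{GI24}. For fixed $N$, the main theorem of \cite{GI25} states that the vectors of the first $N+1$ elements of the blocks, divided by $n$, converge vaguely in distribution to the Poisson measure with intensity
\begin{equation}\label{eq:GI}
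\theta\,\frac{N!}{x_{N+1}^{N+1}}\,\dd x_1\ldots\dd x_{N+1},\qquad 0<x_1\le\ldots\le x_{N+1}.
\end{equation}
To our knowledge, neither a rate in this theorem nor a version with growing $N$ has been obtained.

This paper replaces vague convergence by a two-sided estimate in total variation, valid for all $N$ and on an infinite time horizon. If the elements are observed at a resolution $h$ dividing $n$, the error is of order $\min\{1,N^2/n,N/\sqrt{nh}\}$. The approximation therefore holds if and only if $N=o(\sqrt{nh})$. This threshold runs from $\sqrt n$ for exact labels to the threshold $n$ of \eqref{eq:ABT}. When $N\to\infty$ and $n/h\to\infty$, we determine the error up to a factor $1+o(1)$, also in the critical window. The proof reduces the problem to sampling with and without replacement from infinitely many urns, with random sample sizes. For one urn, the relevant upper bound is due to Stam \cite{S78}. Gilboa and Gueron \cite{GG21} proved that, combined with the birthday bound, it has the right order when the parameters of the urn are powers of two. We use Stam's entropy method, as well as the idea from \cite{GG21} of controlling the likelihood ratio by the number of pairs of equal colour. Section \ref{sec4} treats block counts, other Poisson approximations, and almost sure couplings.

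\section{Preliminaries and main result}\label{sec2}

Throughout, $\theta$ is fixed, and $c,C$ denote positive constants which depend only on $\theta$ and may change from line to line. Let $\X$ be the cone of unbounded sequences $x=(x_1,x_2,\ldots)$ with $0<x_1<x_2<\ldots$. We call the $x_i$ the \emph{points} of $x$, and $x(t)=|\{i:x_i\le t\}|$ its \emph{size} at time $t$. Writing each infinite block in increasing order, we regard the CRP as a random point measure $\Pi$ on $\X$, with one atom for each block.

Let $\mathbf P_v$ be the law of the arrival times of a Poisson process with rate $v$, and set
\[
\mu=\int_0^\infty\mathbf P_v\,\frac{\theta\,\dd v}v.
\]
Under $\mu$, the vector $(x_1,\ldots,x_{N+1})$ has density
\begin{equation}\label{eq:dens}
\int_0^\infty\theta v^Ne^{-vx_{N+1}}\,\dd v=\theta\,\frac{N!}{x_{N+1}^{N+1}}=\frac\theta{x_1}\prod_{k=1}^N\frac{k\,x_k^k}{x_{k+1}^{k+1}}.
\end{equation}
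In particular, $\mu$ is $\sigma$-finite. Denote by $\Xi$ the Poisson measure on $\X$ with intensity $\mu$. By \eqref{eq:dens}, its projections are the Poisson measures with intensities \eqref{eq:GI}. Thus, contrary to a comment in \cite[Section 2]{GI25}, their projective limit is itself a Poisson measure on the infinite-dimensional cone.

We need the following properties of $\Xi$, which are familiar from \cite{GS23,T87,GIR08}.
\begin{enumerate}[(P1)]
\item To construct $\Xi$, take the points $v_i$ of a Poisson process on $(0,\infty)$ with intensity $\theta\,\dd v/v$ and, given these, independent Poisson processes with rates $v_i$.
\item For each $t>0$, the variables $X_k(t)=\Xi\{x:x(t)=k\}$, $k\in\N$, are independent and Poisson with means $\int_0^\infty e^{-vt}\frac{(vt)^k}{k!}\frac{\theta\,\dd v}v=\frac\theta k$.
\item On the time scale $\log t$, atoms are born at rate $\theta$ and then grow independently, an atom of size $k$ receiving a new point at rate $k$. This is the last expression in \eqref{eq:dens}.
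\end{enumerate}
For $A(t)=\sum_{k=1}^NkX_k(t)$, property (P2) gives
\begin{equation}\label{eq:A}
\E A(t)=\theta N,\qquad \E A(t)^4\le CN^4,\qquad \PP\{A(t)>N\}\ge c.
\end{equation}
Indeed, the $p$th cumulant of $A(t)$ is $\theta\sum_{k\le N}k^{p-1}\le\theta N^p$. Moreover, $A(t)>N$ as soon as two atoms have size in $(N/2,N]$, and the number of such atoms is Poisson with mean at least $\theta/2$.

Let $n,N,h\in\N$, where $h$ is always assumed to divide $n$. For a point measure $\nu$ on $\X$, put
\[
\nu_{n,N,h}=\sum_{x\in\nu:\ x(n)\le N}\delta_{(\lceil x_1/h\rceil,\ldots,\lceil x_{N+1}/h\rceil)},
\qquad\text{and let}\qquad
d(n,N,h)=\tv\bigl(\Pi_{n,N,h},\Xi_{n,N,h}\bigr).
\]
The atoms with $x(n)\le N$ will be called \emph{tracked}. They include the infinitely many atoms born after time $n$. The measure $\Xi_{n,N,h}$ is Poisson, while $\Pi_{n,N,1}$ gives the exact composition of every block of size at most $N$ in every $\Pc_m$ with $m\ge n$. Some rounding is unavoidable, since the atoms of $\Pi$ have integer coordinates. As $\nu_{n,N,h}$ determines $\nu_{2n,N,h}$ and $\nu_{n,N',h}$ for $N'\le N$, we have
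\begin{equation}\label{eq:mono}
d(2n,N,h)\le d(n,N,h),\qquad d(n,N',h)\le d(n,N,h).
\end{equation}

Finally, let $u_1>u_2>\ldots$ be the points of a Poisson process on $(0,1)$ with intensity $\theta\,\dd u/u$, and define
\[
Z=\sum_{i=1}^\infty\bigl(i-\tfrac12\bigr)u_i,\qquad
\varphi_h(\lambda)=\tv\bigl(\Pois(\lambda),\Pois(\lambda-\lambda/h)\bigr),\quad\lambda\ge0.
\]
From $\E u_i=\bigl(\frac\theta{\theta+1}\bigr)^i$ we get $\E Z=\theta\bigl(\theta+\frac12\bigr)$.

\begin{theorem}\label{th:main}
Fix $\theta>0$.
\begin{enumerate}[(i)]
\item For all $n,N,h\in\N$ such that $h$ divides $n$,
\[
c\,\min\Bigl\{1,\frac{N^2}n,\frac N{\sqrt{nh}}\Bigr\}\le d(n,N,h)\le C\,\min\Bigl\{1,\frac{N^2}n,\frac N{\sqrt{nh}}\Bigr\}.
\]
\item Along any sequence of such triples with $N\to\infty$ and $n/h\to\infty$,
\[
d(n,N,h)=(1+o(1))\,\E\,\varphi_h\Bigl(\frac{hN^2}n\,Z\Bigr).
\]
\end{enumerate}
\end{theorem}

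Since $\varphi_1(\lambda)=1-e^{-\lambda}$, for exact labels we obtain
\begin{align*}
d(n,N,1)&\sim\theta\bigl(\theta+\tfrac12\bigr)N^2/n&&\text{if } N\to\infty\text{ and }N=o(\sqrt n),\\
d(n,N,1)&\to1-\E e^{-s^2Z}&&\text{if } n\to\infty\text{ and }N/\sqrt n\to s\in(0,\infty).
\end{align*}
If instead $h\to\infty$, $h=o(n)$ and $N/\sqrt{nh}\to s\in(0,\infty)$, the limit is $2\,\E\Phi(s\sqrt Z/2)-1$, where $\Phi$ is the standard normal distribution function; see Case 3 in the proof of Lemma \ref{lem:urn2}. When $N$ or $n/h$ stays bounded, the theorem gives the order of the distance but not its leading constant.

\begin{remark}
Apply (i) with $h=1$ and with $n'=\lceil\sqrt n\rceil$ in place of $n$, and divide all points by $n$. This scaling preserves the law of $\Xi$. With probability $1-O(N^2/n')$, the scaled blocks and the Poisson atoms with $x_{N+1}>n'/n$ can then be paired off so that their first $N+1$ coordinates differ by less than $1/n$. For fixed $N$, this recovers the convergence in \cite{GI25} against continuous functions with compact support. The pairing itself covers a region of infinite intensity.
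\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec3}

The proof uses five lemmas. The first two concern urns only, and the other three connect urns with the CRP. Put
\[
\psi_h(\lambda)=h^{-1}\min\{\lambda,\sqrt\lambda\}.
\]
This function is increasing and concave, and $\psi_h(z\lambda)\le\max\{z,\sqrt z\}\,\psi_h(\lambda)$ for $z\ge0$.

Consider at most countably many urns, the $j$th of which contains $h$ balls of each of $r_j$ colours. Given non-negative integers $T=(T_j)$, draw $T_j$ balls from the $j$th urn, independently for different $j$. Let $P$ and $Q$ be the laws of the resulting colour sequences for sampling without and with replacement, respectively. Define
\[
\Delta=\Delta(T)=\tv(P,Q),\qquad\Lambda=\Lambda(T)=\sum_j\frac1{r_j}\binom{T_j}2.
\]
If $T_j>r_jh$ for some $j$, we let $P$ be the point mass at a dummy outcome, so that $\Delta=1$. The distance $\Delta$ is non-decreasing in each $T_j$, and it is the limit of the distances for the first $J$ urns as $J\to\infty$. In the next two proofs, we may therefore assume that there are finitely many urns.

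\begin{lemma}\label{lem:urn1}
We have $\Delta\le\Lambda/h$ and $\Delta\le3\psi_h(\Lambda)$. If there are finitely many urns and $T_j-1\le r_jh/2$ for all $j$, then $L=\dd P/\dd Q$ satisfies
\begin{equation}\label{eq:L2}
\E_Q(1-L)_+^2\le16\Lambda/h^2.
\end{equation}
\end{lemma}

\begin{proof}
A sample with replacement in which no ball is repeated is a sample without replacement. The probability of a repetition is at most $\Lambda/h$, so $\Delta\le\Lambda/h$. If $T_j-1>r_jh/2$ for some $j$, then $\Lambda>h^2/8$ and $\Delta\le1\le3\sqrt\Lambda/h$. Assume that there is no such $j$.

Sample the urns one after another. For $0\le l<T_j$, let $K_{j,l}(i)$ count the colour $i$ among the first $l$ draws from urn $j$, and let $i^*$ be the colour of the next draw. Set
\[
D_{j,l}=K_{j,l}(i^*)-\frac l{r_j},\qquad V_{j,l}=\frac1{r_j}\sum_{i=1}^{r_j}\Bigl(K_{j,l}(i)-\frac l{r_j}\Bigr)^2.
\]
Under $Q$, the $D_{j,l}$ are martingale differences with conditional variances $V_{j,l}$. The conditional probability of colour $i$ is $(h-K_{j,l}(i))/(r_jh-l)$ under $P$ and $1/r_j$ under $Q$. Hence
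\begin{equation}\label{eq:L}
L=\prod_{j,l}(1+Y_{j,l}),\qquad Y_{j,l}=-\frac{D_{j,l}}{h-l/r_j}.
\end{equation}
Use the chain rule for the relative entropy $H(P|Q)$, and bound each term by the corresponding $\chi^2$-divergence. Since $\E_PV_{j,l}$ is a hypergeometric variance, it is at most $l/r_j$, and so
\[
H(P|Q)\le\sum_{j,l}\frac{\E_PV_{j,l}}{(h-l/r_j)^2}\le\frac4{h^2}\sum_{j,l}\frac l{r_j}=\frac{4\Lambda}{h^2}.
\]
Pinsker's inequality gives $\Delta\le\sqrt{2\Lambda}/h$. Finally, \eqref{eq:L2} follows from $(1-L)_+\le2|1-\sqrt L|$ and $\E_Q(1-\sqrt L)^2\le H(P|Q)$.
\end{proof}

\begin{lemma}\label{lem:urn2}
The function $\varphi_h$ is non-decreasing and subadditive, and, for an absolute constant $\kappa>0$,
\begin{equation}\label{eq:phi}
\kappa\min\{1,\psi_h(\lambda)\}\le\varphi_h(\lambda)\le\psi_h(\lambda),\qquad1-\varphi_h(\lambda)\le8h^2/\lambda.
\end{equation}
Moreover, there is a universal function $\omega$ with $\omega(r)\to0$ as $r\to\infty$ such that
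\begin{equation}\label{eq:urn}
|\Delta-\varphi_h(\Lambda)|\le\omega(r)\,\psi_h(\Lambda)
\end{equation}
whenever $\Lambda<\infty$ and $r_j\ge r$ for all $j$.
\end{lemma}

\begin{proof}
Monotonicity follows by thinning and subadditivity by convolution. The last bound in \eqref{eq:phi} is Chebyshev's inequality at the midpoint of the two means. Furthermore,
\[
\varphi_h(\lambda)=\E(1-L^*)_+,\qquad L^*=e^{\lambda/h}(1-1/h)^{W^*},\quad W^*\sim\Pois(\lambda),
\]
with $0^0=1$. The obvious coupling gives $\varphi_h(\lambda)\le\lambda/h$. The relative entropy of $\Pois(\lambda-\lambda/h)$ with respect to $\Pois(\lambda)$ is at most $\lambda/h^2$. As in the previous proof, it follows that $\varphi_h(\lambda)\le\sqrt\lambda/h$ and
\begin{equation}\label{eq:L2*}
\E(1-L^*)_+^2\le4\lambda/h^2.
\end{equation}

To prove \eqref{eq:urn}, we may assume that $\Lambda>0$ and discard the urns with $T_j\le1$. Take any sequence of urn schemes with $r=\min_jr_j\to\infty$. It suffices to find a subsequence along which $\Delta-\varphi_h(\Lambda)=o(\psi_h(\Lambda))$. This is trivial if $\psi_h(\Lambda)$ is unbounded. Otherwise $s=\sqrt\Lambda/h$ is bounded, and we may assume that $s\to s_0$ and that $\Lambda$ and $h$ converge in $[0,\infty]$. Note that
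\begin{equation}\label{eq:small}
\max_j\frac{T_j-1}{r_j}\le\sqrt{2\Lambda/r}=o(h),
\end{equation}
so \eqref{eq:L2} applies. Recall that $\Delta=\E_Q(1-L)_+$. We work under $Q$ and take $\lambda=\Lambda$ in the definition of $L^*$. Let $W$ be the number of pairs of draws from the same urn which have the same colour. It is a sum of pairwise independent indicators, and $\E W=\Lambda$.

\emph{Case 1: $\Lambda\to0$.} On $\{W=0\}$ we have $L=\prod_{j,l}(1-l/(r_jh))^{-1}\ge1+\Lambda/h$. Thus $(1-\Lambda)\Lambda/h\le\Delta\le\Lambda/h$. Using $\{W^*=0\}$, we get the same bounds for $\varphi_h(\Lambda)$. Both quantities are therefore equivalent to $\psi_h(\Lambda)$.

\emph{Case 2: $\Lambda\to\ell\in(0,\infty)$.} By \eqref{eq:small}, $\rho=\Lambda\max_jT_j/r_j\to0$. The indicator of a pair is independent of the family of indicators of all pairs disjoint from it. The Chen--Stein bound \cite[Theorem 1]{AGG89} therefore gives $\tv(W,W^*)=O(\rho)$. The expected number of triples of draws from the same urn with the same colour is at most $\rho$. If there is no such triple, then
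\[
L=(1-1/h)^W\prod_{j,l}\Bigl(1-\frac l{r_jh}\Bigr)^{-1}=(1-1/h)^We^{(1+o(1))\Lambda/h}.
\]
Hence $h(1-L)_+$ and $h(1-L^*)_+$ have a common limit in distribution. With $W_\ell\sim\Pois(\ell)$, it is $h\bigl(1-e^{\ell/h}(1-1/h)^{W_\ell}\bigr)_+$ if $h$ is eventually constant, and $(W_\ell-\ell)_+$ if $h\to\infty$. By \eqref{eq:L2} and \eqref{eq:L2*}, both sequences are uniformly integrable. So $\Delta/\psi_h(\Lambda)$ and $\varphi_h(\Lambda)/\psi_h(\Lambda)$ tend to the same positive number.

\emph{Case 3: $\Lambda\to\infty$.} Now $h\to\infty$ and $\psi_h(\Lambda)=s$ eventually. Since $D_{j,l}$ is a centred binomial variable with parameters $l$ and $1/r_j$, we obtain from \eqref{eq:small} that
\begin{equation}\label{eq:lyap}
\sum_{j,l}\E D_{j,l}^4\le\sum_{j,l}\Bigl(\frac l{r_j}+\frac{3l^2}{r_j^2}\Bigr)\le\Lambda\bigl(1+3\sqrt{2\Lambda/r}\bigr)=o(\Lambda^2).
\end{equation}
Let $W_{j,l}$ count the pairs of equal colour among the first $l$ draws from urn $j$. Then $V_{j,l}=(2W_{j,l}+l)/r_j-l^2/r_j^2$. This variable has mean $(1-1/r_j)\,l/r_j$ and, by pairwise independence, standard deviation at most $\sqrt{2/r}\;l/r_j$. Minkowski's inequality gives $\Lambda^{-1}\sum V_{j,l}\to1$ in probability. The variance of $\sum(D_{j,l}^2-V_{j,l})$ is bounded by the sum in \eqref{eq:lyap}, so $\Lambda^{-1}\sum D_{j,l}^2\to1$ in probability as well.

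The denominators in \eqref{eq:L} are $h(1+o(1))$ uniformly. Hence $s^{-2}\sum Y_{j,l}^2\to1$ and, by \eqref{eq:lyap}, $\max|Y_{j,l}|\to0$ in probability. The martingale central limit theorem \cite[Corollary 3.1]{HH80}, with \eqref{eq:lyap} as Lyapunov's condition, shows that $s^{-1}\sum Y_{j,l}$ converges in distribution to a standard normal variable $\zeta$. Expanding the logarithm of \eqref{eq:L}, we find that $s^{-1}\log L$ converges in distribution to $\zeta-s_0/2$. So does $s^{-1}\log L^*$, because
\[
\log L^*=-\frac{W^*-\Lambda}h-(1+o(1))\frac{W^*}{2h^2}.
\]
Thus $(1-L)_+/s$ and $(1-L^*)_+/s$ both converge in distribution to $\bigl(1-e^{s_0\zeta-s_0^2/2}\bigr)_+/s_0$, read as $(-\zeta)_+$ if $s_0=0$. By \eqref{eq:L2} and \eqref{eq:L2*}, their means converge too. The common limit is $(2\Phi(s_0/2)-1)/s_0$, read as $(2\pi)^{-1/2}$ if $s_0=0$.

This proves \eqref{eq:urn}. The arguments concerning $L^*$ apply to any sequence $(h,\lambda)$ with $0<\psi_h(\lambda)\le1$, and give a subsequence along which $\varphi_h(\lambda)/\psi_h(\lambda)$ has a positive limit. Together with the monotonicity of $\varphi_h$, this yields the lower bound in \eqref{eq:phi}.
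\end{proof}

We return to the CRP. Fix $q\in(1,2]$ and set
\[
t_0=0,\qquad t_1=n,\qquad t_{j+1}=h\lceil qt_j/h\rceil,\quad j\ge1.
\]
These are multiples of $h$, and $qt_j\le t_{j+1}\le2t_j$ for $j\ge1$. The $j$th \emph{epoch} $(t_{j-1},t_j]$ consists of $r_j=(t_j-t_{j-1})/h$ cells of length $h$, which will serve as the colours of the $j$th urn. For a tracked atom $x$, let $J(x)=\min\{j:x(t_j)>N\}$, and call $(x(t_1),\ldots,x(t_{J(x)}))$ its \emph{skeleton}. Denote by $S(\nu)$ the multiset of skeletons of the tracked atoms of $\nu$.

\begin{lemma}\label{lem:skel}
The distance $\eps=\tv(S(\Pi),S(\Xi))$ satisfies $\eps\le\frac C{q-1}\cdot\frac Nn$.
\end{lemma}

\begin{proof}
Let $S_j$ be the finite multiset of skeletons of the tracked atoms born by time $t_j$, each cut after at most $j$ entries. The sequence $(S_j)$ determines $S$, and $S_j$ determines its predecessors. By \eqref{eq:ABT} and (P2), the two laws of $S_1$ are at distance at most $CN/n$. We compare the conditional laws of $S_{j+1}$ given $S_j$.

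Write $m=t_j$ and $m'=t_{j+1}$. Call an atom \emph{active} if $x(m)\le N$; this includes unborn atoms. The total size $A$ of the active atoms at time $m$ is a function of $S_j$. Let $K$ be the number of points they receive in $(m,m']$. Given $S_j$ and $K$, these points are allocated in chronological order by the same rule in both models. Namely, the $(i+1)$th of them starts a new atom with probability $\theta/(\theta+A+i)$, and joins a given active atom of current size $k$ with probability $k/(\theta+A+i)$. This follows from the definition of the CRP and from (P3), since the total weight $\theta+A+i$ does not depend on the earlier allocations. It therefore suffices to compare the conditional laws of $K$. We claim that their distance is at most $C(A+1)/m$.

We may assume that $A+1\le m/2$. Put $a=\theta+A$ and $b=m-A$. In the CRP, $K$ counts the draws of the first colour in $m'-m$ steps of a P\'olya urn with initial weights $a$ and $b$. So it is mixed binomial with parameters $m'-m$ and $B\sim\mathsf{Beta}(a,b)$. For $\Xi$, it counts the jumps of a birth process with rates $a,a+1,\ldots$ during time $\log(m'/m)$. So it is negative binomial, namely, mixed Poisson with mean $(m'-m)G$, where $G$ is gamma distributed with shape $a$ and rate $m$. A binomial law with success probability $p$ is within distance $p$ of the Poisson law with the same mean \cite[Theorem 1]{BH84}. The distance in question is thus at most
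\[
\E B+\tv(B,G)=\frac a{m+\theta}+\tv(B,G).
\]
We bound the last term by a density ratio, in the manner of \cite{DF87}. Let $g_b$ be the gamma density with shape $b$ and rate $1$. At $p\in(0,1)$, the ratio of the densities of $B$ and $G$ is $g_b(m-mp)/g_{m+\theta}(m)$. By Stirling's formula, $\max g_b\le(2\pi(b-1))^{-1/2}$ and $1/g_{m+\theta}(m)\le\sqrt{2\pi m}\,(1+C/m)$. The ratio is therefore at most
\[
\Bigl(1+\frac Cm\Bigr)\Bigl(1-\frac{A+1}m\Bigr)^{-1/2}\le1+C\,\frac{A+1}m,
\]
which proves the claim.

Now couple $S_1,S_2,\ldots$ successively, using a maximal coupling at each step until the first disagreement. By \eqref{eq:A}, the probability that a disagreement ever occurs is at most $CN/n+C(\theta N+1)\sum_{j\ge1}t_j^{-1}$. It remains to use $t_j\ge q^{j-1}n$.
\end{proof}

Define two random sequences $T^\pm=(T_j^\pm)_{j\ge1}$ by
\[
T_j^+=\sum_{x:\ J(x)\ge j}\bigl(x(t_j)-x(t_{j-1})\bigr),\qquad
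T_j^-=\sum_{x:\ J(x)>j}\bigl(x(t_j)-x(t_{j-1})\bigr),
\]
where the sums run over the tracked atoms of $\Xi$.

\begin{lemma}\label{lem:red}
We have
\[
\max\bigl\{\E\Delta(T^-)-\eps,\ \tfrac12\E\Delta(T^-)\bigr\}\le d(n,N,h)\le\E\Delta(T^+)+\eps.
\]
\end{lemma}

\begin{proof}
For probability measures $\alpha,\beta$ and kernels $P_z,Q_z$, the triangle inequality gives
\begin{equation}\label{eq:kernel}
\Bigl|\tv(\alpha\otimes P,\beta\otimes Q)-\int\tv(P_z,Q_z)\,\beta(\dd z)\Bigr|\le\tv(\alpha,\beta).
\end{equation}
In each model, order the tracked atoms according to a fixed enumeration of all possible skeletons. Only finitely many atoms share a skeleton, and we break such ties uniformly at random. For each $j$, list the points in the $j$th epoch of the tracked atoms with $J(x)\ge j$, atom by atom, and in uniformly random order within each atom. The length of each list, and the atom to which each position belongs, are determined by $S$.

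For $\Xi$, given $S$, all entries of the lists are independent and uniform on their epochs, by (P1) and the order statistics property. For $\Pi$, given $S$, the lists are independent uniform samples without replacement from the integers in their epochs. Indeed, a permutation of $[t_j]$ preserving every epoch changes neither the law of $\Pi$ nor any skeleton, and such permutations act transitively on the possible values of the first $j$ lists. Replacing each entry by its cell, we obtain the two urn schemes. Since $S$ and the lists of cells determine $\nu_{n,N,h}$, the upper bound follows from \eqref{eq:kernel}.

Now keep only the entries of the $j$th list which belong to atoms with $J(x)>j$. Their positions are determined by $S$. Given their lengths, the shortened lists are therefore again samples without and with replacement, respectively. The condition $J(x)>j$ means that $\lceil x_{N+1}/h\rceil>t_j/h$. Hence the lengths of these lists, and the number of their entries in each cell, are functions of $\nu_{n,N,h}$. Passing from colour sequences to colour counts does not change $\Delta$, because in both schemes all orderings are equally likely given the counts. By \eqref{eq:kernel}, we get $d(n,N,h)\ge\E\Delta(T^-)-\eps'$, where $\eps'$ is the distance between the two laws of the sequence of lengths. This sequence is a function of $S$ and also of $\nu_{n,N,h}$, so $\eps'\le\min\{\eps,d(n,N,h)\}$.
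\end{proof}

For the rest of this section, put $\lambda=hN^2/n$ and $\Lambda^\pm=\Lambda(T^\pm)$. Observe that
\begin{equation}\label{eq:psi}
\psi_h(\lambda)=\min\Bigl\{\frac{N^2}n,\frac N{\sqrt{nh}}\Bigr\}=\frac Nn\min\bigl\{N,\sqrt{n/h}\bigr\}\ge\frac Nn.
\end{equation}

\begin{lemma}\label{lem:Z}
We have $\E\Lambda^\pm\le C(q-1)^{-2}\lambda$. If $N\to\infty$ and $n/h\to\infty$ with $q$ fixed, then, for a suitable coupling with $Z$,
\[
\limsup\E|\Lambda^\pm/\lambda-Z|\le(q-1)\,\E Z.
\]
\end{lemma}

\begin{proof}
We have $T_1^+=A(n)$. For $j\ge2$, the variable $T_j^+$ is the variable $K$ from the proof of Lemma \ref{lem:skel}, with $m=t_{j-1}$ and $m'-m\le m$. Given $A(m)$, it is mixed Poisson, with a parameter dominated by a gamma variable of shape $\theta+A(m)$ and rate $1$. So \eqref{eq:A} gives $\E(T_j^-)^4\le\E(T_j^+)^4\le CN^4$ for all $j$. Consequently, the $j$th term of
\begin{equation}\label{eq:series}
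\frac{\Lambda^\pm}\lambda=\sum_{j\ge1}\frac{T_j^\pm(T_j^\pm-1)}{2N^2}\cdot\frac n{t_j-t_{j-1}}
\end{equation}
has $L^2$-norm at most $Cq^{-j}/(q-1)$. This proves the first claim.

Extend $(u_i)_{i\ge1}$ to a Poisson process $(u_i)_{i\in\mathbb Z}$ on $(0,\infty)$ with intensity $\theta\,\dd u/u$. This intensity is scale-invariant. By (P1), we may thus take the atoms of $\Xi$ to have sizes $\mathcal N_i(u_iNt/n)$ at time $t$, where the $\mathcal N_i$ are independent unit-rate Poisson processes. We have $t_j/n\to\tau_j$, where $\tau_0=0$ and $\tau_j=q^{j-1}$ for $j\ge1$. Let
\[
F(\tau)=\sum_{i\ge1}u_i\mathbf 1\{u_i\tau<1\}.
\]
For every $j$, in probability,
\[
T_j^-/N\to(\tau_j-\tau_{j-1})F(\tau_j),\qquad T_j^+/N\to(\tau_j-\tau_{j-1})F(\tau_{j-1}).
\]
Indeed, the law of large numbers applies to the finitely many atoms with $u_i\in[\delta,2]$. The atoms with $u_i<\delta$ contribute at most $\theta\delta2^j$ in mean to either side. By Chebyshev's inequality, the expected number of tracked atoms with $u_i>2$ is at most $\int_2^\infty\frac{\theta\,\dd u}{N(u-1)^2}\to0$.

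In view of the $L^2$-bounds for the terms of \eqref{eq:series}, it follows that $\Lambda^\pm/\lambda\to Z^\pm$ in $L^1$, where
\[
Z^-=\frac12\sum_{j\ge1}(\tau_j-\tau_{j-1})F(\tau_j)^2,\qquad Z^+=\frac12\sum_{j\ge1}(\tau_j-\tau_{j-1})F(\tau_{j-1})^2.
\]
These are the lower and upper Riemann sums of
\[
\frac12\int_0^\infty F(\tau)^2\,\dd\tau=\frac12\sum_{i,i'\ge1}\min\{u_i,u_{i'}\}=Z.
\]
Since $F(0)=F(1)$, a shift of the index gives $Z^+=qZ^-$. Hence $|Z^\pm-Z|\le(q-1)Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bound in (i).} Take $q=2$. Lemmas \ref{lem:urn1} and \ref{lem:skel}--\ref{lem:Z}, Jensen's inequality and \eqref{eq:psi} give
\[
d(n,N,h)\le3\psi_h(\E\Lambda^+)+CN/n\le C\psi_h(\lambda).
\]

\emph{Lower bound in (i).} The quantity $\psi_h(\lambda)$ is at most $1$ for $N=1$, and grows by a factor of at most $4$ when $N$ increases by one. By \eqref{eq:mono}, we may therefore assume that $\psi_h(\lambda)\le1$, and so $N\le n$. Apply Lemma \ref{lem:red} with $2n$ in place of $n$, and keep only the first urn, for which $T_1^-=A(2n)$. By \eqref{eq:A} and \eqref{eq:mono},
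\[
d(n,N,h)\ge c\Delta_0,
\]
where $\Delta_0$ is the distance for $N+1$ draws from one urn with $r=2n/h$ colours. The corresponding value of $\Lambda$ lies in $[\lambda/4,\lambda/2]$. Choose $r_0$ with $\omega(r_0)\le\kappa/2$. If $r\ge r_0$, Lemma \ref{lem:urn2} gives $\Delta_0\ge\kappa\psi_h(\lambda)/8$, as required.

If $r<r_0$, then $\psi_h(\lambda)\le\sqrt{r_0}\,N/n$, and it suffices to show that $\Delta_0\ge cN/n$. As $r$ is even, we can merge the colours into two, with $n$ balls of each. This does not increase the distance. Let $P,Q,L$ refer to the merged urn, and let $U$ be the squared difference of the two colour counts divided by $N+1$. Then $\E_QU=1$, $\E_PU=1-\frac N{2n-1}$ and $\E_QU^4\le105$. By \eqref{eq:L2}, with $n$ in the role of $h$, we have $\E_Q(1-L)_+^2\le8N^2/n^2$. H\"older's inequality yields
\[
\frac N{2n}\le\E_Q\bigl[(1-L)_+U\bigr]\le\bigl(\E_Q(1-L)_+\bigr)^{1/2}\bigl(\E_Q(1-L)_+^2\bigr)^{1/4}\bigl(\E_QU^4\bigr)^{1/4}\le C\Bigl(\Delta_0\frac Nn\Bigr)^{1/2},
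\]
which completes the proof of (i).

\emph{Proof of (ii).} Passing to subsequences, we may assume that $\psi_h(\lambda)$ is bounded or tends to infinity. Suppose first that it is bounded, and fix $q$. By Lemma \ref{lem:skel} and \eqref{eq:psi}, $\eps=o(\psi_h(\lambda))$. Since $r_j\ge(q-1)n/h\to\infty$, \eqref{eq:urn}, Jensen's inequality and Lemma \ref{lem:Z} give
\[
\E|\Delta(T^\pm)-\varphi_h(\Lambda^\pm)|=o(\psi_h(\lambda)).
\]
As $\varphi_h$ is monotone, subadditive and at most $\psi_h$, we also have
\[
\E|\varphi_h(\Lambda^\pm)-\varphi_h(\lambda Z)|\le\psi_h(w\lambda)\le\max\{w,\sqrt w\}\,\psi_h(\lambda),\qquad w=\E|\Lambda^\pm/\lambda-Z|.
\]
Using Lemmas \ref{lem:red} and \ref{lem:Z} and then letting $q\downarrow1$, we obtain $d(n,N,h)-\E\varphi_h(\lambda Z)=o(\psi_h(\lambda))$. This is the assertion, because $\E\varphi_h(\lambda Z)\ge\kappa\,\PP\{Z\ge1\}\min\{1,\psi_h(\lambda)\}$ and $\PP\{Z\ge1\}>0$.

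Finally, suppose that $\psi_h(\lambda)\to\infty$. Then $\lambda/h^2\to\infty$, and $\E\varphi_h(\lambda Z)\to1$ by \eqref{eq:phi}. For fixed $M>1$, let $N'$ be the least positive integer with $\psi_h(hN'^2/n)\ge M$. Then $N'\to\infty$, $\psi_h(hN'^2/n)\le4M$, and eventually $N'\le N$. By \eqref{eq:mono}, the case already treated, and \eqref{eq:phi},
\[
\liminf d(n,N,h)\ge\liminf\E\varphi_h(hN'^2Z/n)\ge1-\E\min\{1,8/(M^2Z)\}.
\]
Letting $M\to\infty$ shows that $d(n,N,h)\to1$.
\end{proof}

\section{Further approximation theorems for the CRP}\label{sec4}

The upper bound in Theorem \ref{th:main} passes to every measurable function of $\Pi_{n,N,h}$, with no continuity requirement. We first apply it to block counts. We then show that the order $N^2/n$ also governs approximation by arbitrary Poisson measures and almost sure approximation.

\subsection{Trajectories of block counts}

By (P2) and (P3), the process $(X_k(e^t),k\in[N])$ is a stationary tandem of infinite-server queues. It is the limit in the functional limit theorem of \cite[Theorem 6]{GS23}. The next result is a total variation version of that theorem on the whole half-line.

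\begin{proposition}
Let $h$ divide $n$. The total variation distance between the arrays $(C_k(\Pc_m))$ and $(X_k(m))$, indexed by $k\in[N]$ and $m\in\{n,n+h,n+2h,\ldots\}$, is at most $C\min\{1,N^2/n,N/\sqrt{nh}\}$. For $h=1$, it is at least $c\min\{1,N^2/n\}$.
\end{proposition}

\begin{proof}
The arrays are the same function of $\Pi_{n,N,h}$ and $\Xi_{n,N,h}$, which gives the upper bound. For the lower bound, note that $\sum_{k\le N}kC_k(\Pc_m)$ increases by at most one in each step.

By \eqref{eq:dens}, with probability $2^{-\theta}$ no atom of $\Xi$ has $x_{N+1}\in(n,2n]$. Independently of this event, the atoms with $x_{N+1}>2n$ have $A(2n)$ points in $(0,2n]$, and these are independent and uniform given their number. By \eqref{eq:A}, the birthday estimate and symmetry, with probability at least $c\bigl(1-e^{-N(N+1)/(4n)}\bigr)$ two of them lie in the same interval $(m-1,m]\subset(n,2n]$. If both events occur, then $A(m)-A(m-1)\ge2$.
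\end{proof}

\subsection{Other Poisson measures}

After rounding, an atom of $\Xi$ may have equal coordinates, and one might hope to pass the threshold $\sqrt n$ by adjusting the intensity. This is impossible.

\begin{proposition}
For all $n,N\in\N$ and every Poisson random measure $\eta$ on $\N^{N+1}$,
\[
\tv(\Pi_{n,N,1},\eta)\ge c\min\{1,N^2/n\}.
\]
\end{proposition}

\begin{proof}
Denote the distance by $\delta$. Take two independent copies of a random point measure, delete each atom independently with probability $\frac12$, and superpose what remains. This operation preserves the law of $\eta$, so it changes the law of $\Pi_{n,N,1}$ by at most $3\delta$. Distinct atoms of $\Pi_{n,N,1}$ never share an element. Hence
\[
3\delta\ge\tfrac14\PP\{R\cap R'\ne\varnothing\},
\]
where $R,R'$ are independent copies of the union of the blocks of $\Pc_n$ of size at most $N$. Given their sizes, $R$ and $R'$ are uniform subsets of $[n]$, and they intersect with probability at least $1-e^{-|R||R'|/n}$. Apply \eqref{eq:ABT} and \eqref{eq:A} with $N'=\min\{N,\lfloor\sqrt n\rfloor\}$ in place of $N$. This gives $\PP\{|R|>N'\}\ge c$ for $n\ge n_0(\theta)$, and the claim follows for such $n$. For $n<n_0(\theta)$, it suffices to note that $\{n\}$ is a block in both copies with probability at least $\theta^2/(\theta+n_0)^2$.
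\end{proof}

\subsection{Almost sure coupling}

Our last result concerns a single coupling which works for all large $n$ at once.

\begin{proposition}
Let $(N_n)$ be a non-decreasing sequence of positive integers.
\begin{enumerate}[(i)]
\item If $\sum_nN_n^2/n^2<\infty$, then $\Pi$ and $\Xi$ can be coupled so that, a.s., $\Pi_{n,N_n,1}=\Xi_{n,N_n,1}$ for all sufficiently large $n$.
\item If the series diverges, then under every coupling this equality a.s.\ fails for infinitely many $n$.
\end{enumerate}
\end{proposition}

For example, if $N_n\sim\sqrt n/(\log n)^\gamma$, such a coupling exists exactly when $\gamma>\frac12$.

\begin{proof}
(i) Let $\ldots>y_0>1>y_1>\ldots$ be the points of a Poisson process with intensity $\theta\,\dd y/y$. Put $v_i=y_{i-1}-y_i$ for $i\in\mathbb Z$, and let $p_1=1-y_1$ and $p_i=v_i$ for $i\ge2$. The sequence $(p_i)$ is the stick-breaking sequence of the CRP, so $\Pi$ arises by putting each integer independently into box $i$ with probability $p_i$; see \cite[Chapter 3]{P06}. By the scale-invariant spacing lemma \cite{A98,ABT06}, the $v_i$ again form a Poisson process with intensity $\theta\,\dd v/v$. We use them as the rates in (P1). We call $p_i$ and $v_i$ the \emph{weights} of box $i$ in the two models.

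The expected number of indices $i$ with $y_i>1$ and $v_i\le1$ is at most $\int_1^\infty\theta^2y^{-2}\,\dd y<\infty$. Hence $v_*=\min\{p_1,\inf_{i\le1}v_i\}$ is a.s.\ positive, and the boxes of weight less than $v_*$ are the same in both models.

Set $a_m=N_m+m^{1/4}$ and $\beta_m=8\sup_{l\ge m}a_l/l$. Since $(a_m)$ increases, we have $\beta_m^2\le128\sum_{l\ge m}a_l^2/l^3$, and so $\sum_m\beta_m^2<\infty$. Let $\sigma_m=\sum_iv_i\mathbf 1\{v_i\le\beta_m\}$. Then $\E\sigma_m^2=(\theta^2+\theta/2)\beta_m^2$, whence $\sum_m\sigma_m^2<\infty$ a.s.

Given the weights, the intervals $(m-1,m]$ are filled independently in each model. If $\beta_m<v_*$, the number of points which the boxes of weight at most $\beta_m$ receive in this interval is Bernoulli for $\Pi$ and Poisson for $\Xi$. Its mean is $\sigma_m$ in both cases, and the points are allocated in proportion to the weights. Independently for different $m$, we can thus couple the numbers received by the individual boxes, with failure probability at most $\sigma_m^2$. By the Borel--Cantelli lemma, there are a.s.\ finitely many failures.

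Next, let $m\ge2$. A box of weight $v>\beta_m$ has mean size $(m-1)v\ge mv/2>4a_m$ at time $m-1$. By the Chernoff bound, in either model its size is then at most $N_m$ with probability at most $e^{-mv/16}$. The CRP has at most $m$ such boxes. The expected number of boxes for which this happens, in the two models together, is therefore at most
\[
me^{-m^{1/4}/2}+\theta\int_{m^{1/4}/2}^\infty e^{-w}\,\frac{\dd w}w,
\]
which is summable. Thus there is a.s.\ an $m_0$ such that, for all $m\ge m_0$, we have $\beta_m<v_*$, the coupling succeeds on $(m-1,m]$, and every box of size at most $N_m$ at time $m-1$ has weight at most $\beta_m$.

Only finitely many boxes of weight at most $1$ receive a point by time $m_0$. Take $n\ge m_0$ so large that no box of weight at most $\beta_n$ does so in either model. Consider a box with $x(n)\le N_n$ in one of the models, and let $m=\lceil x_{N_n+1}\rceil>n$. Then $x(m-1)\le N_n\le N_m$, so its weight is at most $\beta_m$. As $(\beta_m)$ is non-increasing, this box receives the same number of points in both models in each of the first $m$ unit intervals. It therefore contributes the same atom to $\Pi_{n,N_n,1}$ and $\Xi_{n,N_n,1}$.

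(ii) Put $M_j=\min\{N_{2^j},2^{j/2}\}$. By monotonicity, $\sum_jM_j^2/2^j=\infty$, and this remains true if the terms with $M_j<8$ are omitted. Let $E_j$ be the set of $x\in\X$ such that $x(2^j)\le M_j$ and the first interval $(m-1,m]$, $m\in\N$, containing at least two points of $x$ has $2^{j-1}<m\le2^j$. These sets are disjoint.

Write $n=2^j$, and suppose that $M_j\ge8$ and $M_j/(8n)\le v\le M_j/(4n)$. For $x\in E_j$ it suffices that one of the last $n/2$ unit intervals of $(0,n]$ contains exactly two points, while the other $n-1$ contain at most one point each and at most $M_j-2$ points in total. By the union bound and Markov's inequality,
\[
\mathbf P_v(E_j)\ge\frac n2\cdot\frac{v^2e^{-v}}2\Bigl(1-\frac{nv^2}2-\frac{nv}{M_j-2}\Bigr)\ge c\,\frac{M_j^2}n.
\]
Integrating over these $v$ gives $\mu(E_j)\ge cM_j^2/2^j$. By independence and the Borel--Cantelli lemma, a.s.\ infinitely many $E_j$ contain an atom of $\Xi$. For each such $j$, the measure $\Xi_{2^j,N_{2^j},1}$ has an atom with two equal coordinates, which cannot happen for $\Pi$.
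\end{proof}

\end{document}
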